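\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\integer}{\mathbb{Z}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\lam}{\lambda}
\newcommand{\Lam}{\Lambda}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\mrP}{\mathrm{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\re}{\operatorname{Re}}
\def\inpro#1{\langle#1\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{result}{Result}
\newtheorem{df}{Definition}

\begin{document}

\title{\large\textbf{Continuous Max-pooling of Bandlimited Signals:\\ the Optimal Condition Number over All Real Filter Banks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Max-pooling keeps one value from each window of each channel of a convolutional network. Ki and Hur modeled it on continuous domains and inserted it into the scattering network. One may hope that whatever it discards in one channel can be recovered stably from other channels.

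In this paper, we determine how far this is possible for real bandlimited inputs in $L^2(\real^d)$, finitely or countably many real filters, and continuous max-pooling over the lattice translates of a convex window. Let $w$ be the largest phase change across the window of a plane wave in the band. If $w<\pi$, the infimum of the condition numbers of all such layers is
\[ \sqrt{\frac{\pi+w+\sin w}{\pi-w-\sin w}}, \]
in every dimension and for every stride. If $w\ge\pi$, that is, if the window spans half a wavelength, no layer has a Lipschitz inverse. The main step shows that, on a compact set, the upper envelopes of finitely many nonzero channels of one input can be prescribed independently, up to additive constants and a small error, unless one channel is a positive multiple of a translate of another.
\end{abstract}

\section{Introduction}

A typical layer of a convolutional neural network (CNN) convolves its input with a bank of filters and then applies max-pooling to each output. The pooling reduces the size of the representation, but it may also bring different inputs close together. A standard measure of this effect is the \textbf{condition number} of the layer, the ratio of its upper and lower Lipschitz bounds.

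The scattering network of Mallat \cite{GIS} and its extension in \cite{MT} describe CNNs on continuous domains, without max-pooling. Ki and Hur \cite{KH} defined a continuous max-pooling and used it to build the scattering-maxp network. In their experiments the pooling removes most of the parameters at a small cost in accuracy. This raises the question of how large the pooling window can be before the layer loses information, and whether more or better filters allow a larger window.

The closest earlier work is by Bruna, Szlam and LeCun \cite{BSL}. For finite frames, they give a lower Lipschitz bound of max-pooling as a minimum over the attainable \textbf{switches}, which are the positions of the maxima. Max filtering \cite{CIMP} pools over a whole group, and for finite groups it gives bi-Lipschitz maps of the orbit space. For local windows on continuous domains, upper bounds under affine perturbations of the input are proved in \cite{KMPV}. Following Waldspurger, the paper \cite{LPPA} explains that max-pooling of a narrowband channel approximates a complex modulus once the window spans a full wavelength. Optimal condition numbers over all measurement systems have been studied for phase retrieval \cite{XXX}, which is never uniformly stable in infinite dimensions \cite{CCD}. To our knowledge, neither the optimal condition number nor the largest stable window over all filter banks has been found for max-pooling.

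We find both, for real bandlimited inputs, real filters and continuous max-pooling over convex windows (Theorem~\ref{thm:cond}). A stably invertible layer exists if and only if the window spans less than \emph{half} a wavelength of every plane wave in the band. The reason is as follows. If the window spans more than half a wavelength, the response of each channel to a plane wave has a zero in each window. This is the obstruction that makes Beurling's sampling theorem sharp \cite{OU}. Adding the wave to a much larger input $g$ is then invisible, provided that every switch of $g$ lies on one of these zeros.

The difficulty is that one input $g$ must do this in all channels at once. The filters may satisfy many linear or differential relations, and one might expect to design them so that the bad switches never occur together. Theorem~\ref{thm:env} shows that this is impossible. It also yields exact formulas for both Lipschitz bounds of every such layer (Theorem~\ref{thm:lip}).

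We use the following notation. We write $\hat f(\xi):=\int f(x)e^{-i\inpro{x,\xi}}dx$, and similarly for measures. The Dirac measure at $a$ is $\delta_a$, the indicator of a set $E$ is $\chi_E$, and $t_+:=\max(t,0)$. A \textbf{band} is a nonempty compact set $K=-K\subset\real^d$ that is the closure of its interior. We let $PW_K$ be the space of real-valued $f\in L^2(\real^d)$ with $\hat f=0$ a.e.\ outside $K$. Its elements are real-analytic.

\section{Scattering-maxp Network and Max-pooling Layers}

\subsection{Scattering-maxp Network}
\label{section:maxp}

We recall the first layer of the network in \cite{KH}. Let $\{\psi_\lam\}_{\lam\in\Lam}$ be a countable family of real wavelets. The scattering propagator is $U[\lam]f:=|\psi_\lam*f|$. Let $W$ be a closed rectangle whose translates by a lattice $\Gamma$ tile $\real^d$. The continuous max-pooling with pooling factor $S$ and the pooled propagator are
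\[ \mrP(f)(x):=\sum_{\gamma\in\Gamma}\|f\chi_{\gamma+W}\|_\infty\,\chi_{\gamma+W}(Sx),\qquad \tilde U[\lam]f:=\mrP(U[\lam]f). \]
In \cite{KH} the rectangles fill a compact plate. Since bandlimited functions do not have compact support, we let them fill $\real^d$. The grid and the factor $S$ do not depend on the input.

\subsection{Max-pooling Layers and Their Condition Numbers}

The maximum of $|\psi*f|$ on a window is the larger of the maxima of $\psi*f$ and $-\psi*f$. The maximum of the ReLU output $(\psi*f)_+$ is the positive part of the maximum of $\psi*f$. So we first study signed maxima, and return to these nonlinearities in Subsection~\ref{section:networks}.

Fix a compact convex \textbf{window} $W\subset\real^d$ with nonempty interior, and a full-rank lattice $\Gamma$ with covolume $|\Gamma|$, which gives the stride. The windows $\gamma+W$ may overlap or leave gaps.

\begin{df}
A filter bank is a finite or countable family $\{\psi_\lam\}_{\lam\in\Lam}$ of real functions in $L^2(\real^d)$ with $\sum_\lam|\hat\psi_\lam|^2\in L^\infty(K)$. Its max-pooling layer is the map
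\[ \Phi:PW_K\to\ell^2(\Lam\times\Gamma),\qquad \Phi(f)(\lam,\gamma):=|\Gamma|^{1/2}\max_{\gamma+W}\,(\psi_\lam*f). \]
Its Lipschitz bounds $A(\Phi)$ and $B(\Phi)$ are the infimum and the supremum of $\|\Phi(f)-\Phi(g)\|/\|f-g\|_2$ over $f\ne g$. Its condition number is $B(\Phi)/A(\Phi)$, understood as $\infty$ if $A(\Phi)=0$.
\end{df}

Only the restriction of $\hat\psi_\lam$ to $K$ matters, so convolutions with finite real measures are included. We need two classical facts, the Plancherel--P\'olya inequality \cite{PP} and the norm identity in Shannon's sampling theorem.

\begin{result}
\label{result:PP}
Let $a\in L^2(\real^d)$ be complex-valued, with $\hat a$ supported in $\{|\xi|\le\rho\}$. For $R>0$,
\[ \sum_{\gamma\in\Gamma}\max_{|x-\gamma|\le R}|a(x)|^2\le C\|a\|_2^2, \]
where $C$ depends only on $\Gamma$, $R$ and an upper bound for $\rho$. If $\rho$ is small enough, depending only on $\Gamma$, then $|\Gamma|\sum_\gamma|a(\gamma)|^2=\|a\|_2^2$.
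\end{result}

For a continuous function $v$ and for $u\in PW_K$, define $e_\pm(v)\ge0$ and $E_\pm(u)\ge0$ by
\[ e_-(v)^2:=|\Gamma|\sum_\gamma\min_{\gamma+W}|v|^2,\qquad e_+(v)^2:=|\Gamma|\sum_\gamma\max_{\gamma+W}|v|^2,\qquad E_\pm(u)^2:=\sum_\lam e_\pm(\psi_\lam*u)^2. \]
By Result~\ref{result:PP}, $E_+(u)\le C\|u\|_2$. If $G$ and $v$ are real and continuous on a window $Q$, then $\max_Q(G+v)-\max_QG$ lies between $\min_Qv$ and $\max_Qv$. As $Q$ is connected, it is a value of $v$ on $Q$. Therefore
\begin{equation}
\label{eq:easy}
E_-(u)\le\|\Phi(g+u)-\Phi(g)\|\le E_+(u),\qquad\forall g,u\in PW_K.
\end{equation}
In particular, $\Phi$ takes values in $\ell^2$ and $B(\Phi)<\infty$.

\section{Independence of Channels under Max-pooling}

To show that \eqref{eq:easy} cannot be improved, we must control the switches of many channels with one input. We call two filters $\psi,\psi'$ \textbf{equivalent} if $\hat\psi'(\xi)=c\,e^{-i\inpro{a,\xi}}\hat\psi(\xi)$ a.e.\ on $K$, for some $c>0$ and $a\in\real^d$. In that case $\psi'*f=c\,(\psi*f)(\cdot-a)$ for all $f\in PW_K$, so the two upper envelopes determine each other. The next theorem says that this is the only constraint. For example, it applies to $\psi,\psi',\psi+\psi',-\psi$ whenever these are nonzero on $K$ and pairwise inequivalent.

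\begin{thm}
\label{thm:env}
Let $\psi_1,\dots,\psi_N\in L^2(\real^d)$ be real and pairwise inequivalent, and suppose that no $\hat\psi_j$ vanishes a.e.\ on $K$. Let $F_1,\dots,F_N:\real^d\to\real$ be continuous, $D\subset\real^d$ be compact, and $\eps>0$. Then there exist $g\in PW_K$ and $C_1,\dots,C_N\in\real$ such that
\begin{equation}
\label{eq:env}
\Big|\max_{|y-x|\le\eps}\big(\psi_j*g-F_j\big)(y)-C_j\Big|<\eps,\qquad\forall x\in D,\quad j=1,\dots,N.
\end{equation}
\end{thm}

We prepare two lemmas, under the assumptions of the theorem. Let $X$ be the closure of the real vector space $\{(\psi_j*g)_{j=1}^N:g\in PW_K\}$ in $C(\real^d)^N$, for uniform convergence on compact sets. The first lemma shows that $X$ contains plane waves with frequencies far outside $K$. This is a multichannel form of superoscillation \cite{Berry}, and the duality in its proof comes from the theory of mean-periodic functions \cite{Schwartz}.

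Let $\cR$ be the ring of compactly supported finite real measures under convolution. The Fourier transform of a nonzero element is real-analytic and nonzero a.e., so $\cR$ is an integral domain. Define the $\cR$-modules
\[ \cM:=\Big\{\nu\in\cR^N:\sum_j\hat\nu_j\hat\psi_j=0\text{ a.e.\ on }K\Big\},\qquad \cM^\perp:=\Big\{\mu\in\cR^N:\sum_j\nu_j*\mu_j=0,\ \forall\nu\in\cM\Big\}. \]
For $\xi\in\real^d$, let $V(\xi)\subset\complex^N$ be the complex span of $\{\hat\mu(\xi):\mu\in\cM^\perp\}$.

\begin{lem}
\label{lem:waves}
$(a)$ For $\xi\in\real^d$ and $v\in V(\xi)$, the function $\re(v\,e^{i\inpro{\xi,x}})$ belongs to $X$.\\
$(b)$ For $\nu\in\cR^N\setminus\cM$, there exists $\mu\in\cM^\perp$ with $\sum_j\nu_j*\mu_j\ne0$.
\end{lem}
\begin{proof}
$(a)$ Every continuous linear functional on $C(\real^d)^N$ has the form $H\mapsto\sum_j(\nu_j*H_j)(0)$ with $\nu\in\cR^N$. Its value at $(\psi_j*g)_j$ is $(2\pi)^{-d}\int_Kq\,\hat g$, where $q:=\sum_j\hat\nu_j\hat\psi_j$. Since $q(-\xi)=\overline{q(\xi)}$, we may take $\hat g=\bar q\chi_K$. So a functional that vanishes on $X$ has $\nu\in\cM$. It then vanishes at $(\mu_j*h)_j$ for every $\mu\in\cM^\perp$ and every real continuous $h$. By the Hahn--Banach theorem, $(\mu_j*h)_j\in X$. Take $h=\re(z\,e^{i\inpro{\xi,x}})$ with $z\in\complex$, and form finite sums.

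$(b)$ Let $\mathbb F$ be the field of fractions of $\cR$. If $\nu$ were in the $\mathbb F$-span of $\cM$, then $\tau*\nu\in\cM$ for some nonzero $\tau\in\cR$. As $\hat\tau\ne0$ a.e., this would give $\nu\in\cM$. Hence some linear form on $\mathbb F^N$ vanishes on $\cM$ and not at $\nu$. Clearing the denominators of its coefficients gives $\mu$.
\end{proof}

Apply $(b)$ to the vector with $\delta_0$ in position $j$ and zeros elsewhere. It shows that $\{\mu\in\cM^\perp:\mu_j=0\}$ is a proper subspace of $\cM^\perp$. A real or complex vector space is not a finite union of proper subspaces. So we can fix $\mu\in\cM^\perp$ with all $\mu_j\ne0$, and we write $m:=\hat\mu$. When all $m_j(\eta)$ are nonzero, we put
\[ \sigma_j(\eta):=\overline{m_j(\eta)}/|m_j(\eta)|,\qquad V(\xi,\eta):=V(\xi)+\sigma(\eta)V(\xi+\eta), \]
where vectors are multiplied coordinatewise. This space describes aliasing. At the maxima of $\re(m_j(\eta)e^{i\inpro{\eta,x}})$ we have $e^{i\inpro{\eta,x}}=\sigma_j(\eta)$, so the frequency $\xi+\eta$ looks like $\xi$ there. The second lemma shows that aliasing separates any two channels.

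\begin{lem}
\label{lem:pairs}
There is a real-analytic $\Delta:\real^d\times\real^d\to\complex$, not identically zero, with the following property. If $\Delta(\xi,\eta)\ne0$, then no $m_j$ vanishes at $\xi$, $\eta$ or $\xi+\eta$, and any two coordinates are linearly independent as functionals on $V(\xi,\eta)$.
\end{lem}
\begin{proof}
We let $\Delta$ be the product of $\prod_jm_j(\xi)m_j(\eta)m_j(\xi+\eta)$ and of one factor $\Delta_{jk}\not\equiv0$ for each pair $j<k$. Suppose that the first product is nonzero. The space $V(\xi,\eta)$ contains $m(\xi)$ and $\sigma(\eta)m(\xi+\eta)$. So, if the coordinates $j$ and $k$ are dependent on it, then
\begin{equation}
\label{eq:dep}
m_j(\xi)\,\sigma_k(\eta)\,m_k(\xi+\eta)=m_k(\xi)\,\sigma_j(\eta)\,m_j(\xi+\eta).
\end{equation}
We choose $\Delta_{jk}$ so that dependence forces it to vanish.

\emph{Case 1: $\mu_k=c\,\delta_a*\mu_j$ with $c>0$.} As $\psi_j$ and $\psi_k$ are inequivalent, Lemma~\ref{lem:waves}$(b)$ gives $\mu'\in\cM^\perp$ with $\mu_k'\ne c\,\delta_a*\mu_j'$. Take $\Delta_{jk}:=m_j(\xi)\hat\mu_k'(\xi)-m_k(\xi)\hat\mu_j'(\xi)\not\equiv0$. Where it is nonzero, the two coordinates are already independent on $V(\xi)$.

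\emph{Case 2: $\mu_k=c\,\delta_a*\mu_j$ with $c<0$.} Then $\sigma_k(\eta)=-e^{i\inpro{a,\eta}}\sigma_j(\eta)$, so the two sides of \eqref{eq:dep} are nonzero and opposite. Take $\Delta_{jk}:=1$.

\emph{Case 3: $\mu_k$ is not a real multiple of a translate of $\mu_j$.} Squaring \eqref{eq:dep} shows that dependence forces the vanishing of
\[ \Delta_{jk}:=m_j(\xi)^2m_k(\xi+\eta)^2\,m_j(\eta)\overline{m_k(\eta)}-m_k(\xi)^2m_j(\xi+\eta)^2\,m_k(\eta)\overline{m_j(\eta)}. \]
Suppose that $\Delta_{jk}\equiv0$. On the dense open set $O:=\{m_jm_k\ne0\}$, let $r:=m_k/m_j$. Then
\[ r(\xi+\eta)^2=r(\xi)^2\,r(\eta)/\overline{r(\eta)}\qquad\text{whenever }\xi,\eta,\xi+\eta\in O. \]
Take the modulus, and the logarithmic derivative in $\xi$. We see that $|r|$ and $\nabla r/r$ have the same values at $\xi$ and $\xi+\eta$. Such pairs are dense in $O\times O$, so both functions are constant on $O$. Since $|r|$ is constant, $\nabla r/r=-ia$ with $a\in\real^d$. Thus $m_k=c\,e^{-i\inpro{a,\cdot}}m_j$ on a ball, and hence everywhere. So $\mu_k=c\,\delta_a*\mu_j$, and $c$ is real because the measures are real. This contradiction shows that $\Delta_{jk}\not\equiv0$.
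\end{proof}

We now confine the maxima of each channel to its own coset of a fine lattice. The cosets are chosen so that an aliasing matrix, of the kind used in multichannel sampling \cite{Papoulis}, is invertible.

\begin{proof}[Proof of Theorem~\ref{thm:env}]
\emph{Step 1: frequencies.} Choose $\xi_0$ and a basis $\eta_1,\dots,\eta_d$ of $\real^d$ such that $\Delta(\xi_0,\eta_1)\ne0$ and all $m_j(\eta_k)\ne0$. Let $\mathcal L$ be the lattice generated by this basis. For large primes $p$, the set $p^{-1}\mathcal L\setminus\mathcal L$ has points as close to $\xi_0$ as we wish. So there are distinct primes $p_1,\dots,p_N$ and frequencies
\[ \om_n\in p_n^{-1}\mathcal L\setminus\mathcal L\quad\text{with}\quad\Delta(\om_n,\eta_1)\ne0,\qquad n=1,\dots,N. \]
Let $Z:=\{x:\inpro{\eta_k,x}\in2\pi\integer,\ \forall k\}$ and $Z':=p_1\cdots p_NZ$. If we multiply all $\eta_k$ and $\om_n$ by $t>0$, the nonvanishing conditions persist for $t$ outside a discrete set, by analyticity. Taking $t$ large, we may assume that every closed ball of radius $\eps$ meets every coset of $Z'$ in $\real^d$.

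Put $z_n(x):=e^{i\inpro{\om_n,x}}$. On $Z$, this is a character of order $p_n$. The image of $Z$ under $(z_1,\dots,z_N)$ is a group whose order is divisible by every $p_n$. Hence it is the full product of the groups of $p_n$-th roots of unity.

\emph{Step 2: three elements of $X$.} We construct $b^1,b^2,b^3\in X$ and closed sets
\[ \real^d=Y_j^0\supset Y_j^1\supset Y_j^2\supset Y_j^3 \]
such that $Y_j^s$ is the set of maximizers of $b_j^s$ on $Y_j^{s-1}$. Membership in $X$ always follows from Lemma~\ref{lem:waves}$(a)$.

First let $b^1:=\sum_{k=1}^d\re(m(\eta_k)e^{i\inpro{\eta_k,x}})$. Then
\[ Y_j^1=\{x:e^{i\inpro{\eta_k,x}}=\sigma_j(\eta_k),\ \forall k\} \]
is a coset of $Z$. By Step 1, the set $R_{jn}:=z_n(Y_j^1)$ has $p_n$ elements, and $(z_1,\dots,z_N)$ maps $Y_j^1$ onto $R_{j1}\times\dots\times R_{jN}$.

Next fix $n$. By Lemma~\ref{lem:pairs}, no coordinate $j\ne n$ vanishes identically on $\{v\in V(\om_n,\eta_1):v_n=0\}$. So there is $v^n\in V(\om_n,\eta_1)$ with
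\[ v_n^n=0,\qquad v_j^n\ne0\quad\text{for all }j\ne n. \]
After multiplying $v^n$ by a unimodular number outside a finite set, the function $z\mapsto\re(v_j^nz)$ has a unique maximizer $z_{jn}$ in $R_{jn}$, for every $j\ne n$. Write $v^n=\alpha^n+\sigma(\eta_1)\beta^n$ with $\alpha^n\in V(\om_n)$ and $\beta^n\in V(\om_n+\eta_1)$, and let
\[ b^2:=\sum_{n=1}^N\re\big(\alpha^ne^{i\inpro{\om_n,x}}+\beta^ne^{i\inpro{\om_n+\eta_1,x}}\big). \]
On $Y_j^1$ we have $b_j^2=\sum_{n\ne j}\re(v_j^nz_n)$, and the terms can be maximized separately. Hence
\[ Y_j^2=\{x\in Y_j^1:z_n(x)=z_{jn},\ \forall n\ne j\}. \]

On $Y_j^2$ the function $z_j$ still takes all values in $R_{jj}$. For any choice of $z_{jj}\in R_{jj}$, $j=1,\dots,N$, let
\[ b^3:=\sum_{n=1}^N\re\Big(\frac{\overline{z_{nn}}}{m_n(\om_n)}\,m(\om_n)\,z_n\Big). \]
On $Y_j^2$, the function $b_j^3$ equals $\re(\overline{z_{jj}}z_j)$ plus a constant. Hence
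\[ Y_j^3=\{x\in Y_j^1:z_n(x)=z_{jn},\ \forall n\}. \]
This set is nonempty and invariant under $Z'$, so it meets every closed ball of radius $\eps$.

\emph{Step 3: interpolation on the cosets.} Consider the $N\times N$ matrix
\[ M(\zeta):=\big(m_j(\zeta+\om_n)\,z_{jn}\big)_{j,n}. \]
The numbers $z_{jn}$ with $j\ne n$ are already fixed. The determinant of $M(0)$ is affine in each of $z_{11},\dots,z_{NN}$, and the coefficient of their product is $\prod_nm_n(\om_n)\ne0$. Each $R_{nn}$ has at least two elements, so we can choose the $z_{nn}$ with $\det M(0)\ne0$. Then $M(\zeta)$ is invertible for $\zeta$ in a ball around $0$.

For $c\in\complex^N$, the function $\sum_n\re\big(c_n\,m(\zeta+\om_n)e^{i\inpro{\zeta+\om_n,x}}\big)$ belongs to $X$. On $Y_j^3$, its $j$-th component equals $\re\big((M(\zeta)c)_j\,e^{i\inpro{\zeta,x}}\big)$. By summing such functions, we can prescribe on each $Y_j^3$, independently, any real trigonometric polynomial with frequencies in the ball.

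Let $D'$ be the closed $\eps$-neighborhood of $D$. These polynomials are dense in $C(D')$, since a measure annihilating them has an analytic Fourier transform that vanishes on a ball. Thus there exist $H\in X$ and constants $C_j$ (at present zero) such that, for $s=3$ and all $j$,
\begin{equation}
\label{eq:ind}
H_j-F_j-C_j<\eps\ \text{ on }Y_j^s\cap D',\qquad H_j-F_j-C_j>-\eps\ \text{ on }Y_j^3\cap D'.
\end{equation}

\emph{Step 4: lowering the values off the cosets.} Suppose that \eqref{eq:ind} holds for some $s\ge1$, and let $c_j^s$ be the maximum of $b_j^s$ on $Y_j^{s-1}$. For $T>0$, replace $H$ by $H+Tb^s$ and $C_j$ by $C_j+Tc_j^s$. This adds $T(b_j^s-c_j^s)$ to $H_j-F_j-C_j$. The added term is zero on $Y_j^s$ and negative on $Y_j^{s-1}\setminus Y_j^s$. The points of $Y_j^{s-1}\cap D'$ where the upper bound failed form a compact set disjoint from $Y_j^s$. So for large $T$ we obtain \eqref{eq:ind} with $s-1$ in place of $s$.

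After three such steps, \eqref{eq:ind} holds with $s=0$. The inequalities are strict and the sets are compact. By the definition of $X$, they still hold with $H_j=\psi_j*g$ for some $g\in PW_K$. Every closed ball of radius $\eps$ centered in $D$ lies in $D'$ and meets $Y_j^3$, which gives \eqref{eq:env}.
\end{proof}

\section{Stability of Max-pooling Layers}

\subsection{Exact Lipschitz Bounds}

Theorem~\ref{thm:env} lets us move the switches to the points where a given perturbation is least visible, or most visible. From now on, the filter bank is arbitrary.

\begin{lem}
\label{lem:switch}
Let $u\in PW_K$, let $I\subset\Lam\times\Gamma$ be finite, and let $\delta>0$. There is a nonempty open set of $g\in PW_K$ such that, for every $(\lam,\gamma)\in I$ and every maximizer $x$ of $\psi_\lam*g$ on $\gamma+W$,
\[ |(\psi_\lam*u)(x)|\le\min_{\gamma+W}|\psi_\lam*u|+\delta. \]
The same is true with the conclusion $|(\psi_\lam*u)(x)|\ge\max_{\gamma+W}|\psi_\lam*u|-\delta$ instead.
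\end{lem}
\begin{proof}
There is nothing to prove for filters with $\hat\psi_\lam=0$ a.e.\ on $K$. Among the other filters occurring in $I$, choose representatives $\psi_1,\dots,\psi_N$ of the equivalence classes. The claim for an equivalent filter is the claim for its representative, with a translated window and a rescaled $\delta$. So it suffices to treat finitely many pairs $(j,Q)$, where $Q$ is a translate of $W$.

Let $F_j:=-|\psi_j*u|$, and let $D$ contain all these windows. Each $Q$ is the closure of its interior. So, for small $\eps<\delta/4$ and each pair $(j,Q)$, the window $Q$ contains a closed ball of radius $\eps$ on which $F_j>\max_QF_j-\delta/2$. If $g$ satisfies \eqref{eq:env} and $x$ maximizes $\psi_j*g$ on $Q$, then
\[ C_j+F_j(x)+\eps>(\psi_j*g)(x)>C_j+\max_QF_j-\delta/2-\eps. \]
Thus $F_j(x)>\max_QF_j-\delta$, as required. Condition \eqref{eq:env} is open in $g$, because $\|\psi_j*g\|_\infty\le\|\psi_j\|_2\|g\|_2$. For the second statement, take $F_j:=|\psi_j*u|$.
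\end{proof}

\begin{thm}
\label{thm:lip}
For every max-pooling layer $\Phi$ on $PW_K$ and every $u\in PW_K$,
\[ \inf_{g\in PW_K}\|\Phi(g+u)-\Phi(g)\|=E_-(u),\qquad\sup_{g\in PW_K}\|\Phi(g+u)-\Phi(g)\|=E_+(u). \]
Consequently, $A(\Phi)=\inf_{\|u\|_2=1}E_-(u)$ and $B(\Phi)=\sup_{\|u\|_2=1}E_+(u)$.
\end{thm}
\begin{proof}
For real continuous $G$ and $v$ on a compact set $Q$, we have the standard formula
\begin{equation}
\label{eq:limit}
\lim_{t\to\infty}\Big(\max_Q(tG+v)-\max_Q\,tG\Big)=\max\{v(x):x\text{ maximizes }G\text{ on }Q\}.
\end{equation}
Indeed, the difference is at least the right side. It is at most $v(x_t)$ for a maximizer $x_t$ of $tG+v$, and every limit point of $x_t$ maximizes $G$.

Given $\eps>0$, choose a finite $I$ such that the terms of $E_+(u)^2$ outside $I$ sum to less than $\eps$. Take $g$ from the first statement of Lemma~\ref{lem:switch}. By \eqref{eq:limit},
\[ \limsup_{t\to\infty}\|\Phi(tg+u)-\Phi(tg)\|^2\le|\Gamma|\sum_{(\lam,\gamma)\in I}\Big(\min_{\gamma+W}|\psi_\lam*u|+\delta\Big)^2+\eps. \]
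For small $\delta$, the right side is at most $E_-(u)^2+2\eps$. In the same way, the second statement of the lemma gives a lower limit of at least $E_+(u)^2-2\eps$. Together with \eqref{eq:easy}, this proves the theorem.
\end{proof}

Thus $A(\Phi)$ is the infimum of the lower bounds of all linear maps that sample each channel at one arbitrary point of each window, with the weight $|\Gamma|^{1/2}$. In the worst case, nothing is gained from the fact that the points are maxima.

\subsection{Optimal Condition Number}

\begin{df}
The phase width of the window at a frequency $\xi$, and on the band $K$, are
\[ w(\xi):=\max_{x,y\in W}\inpro{\xi,x-y},\qquad w_K:=\max_{\xi\in K}w(\xi). \]
We set $\kappa(w):=(w+\sin w)/\pi$ for $0\le w\le\pi$, and $\kappa(w):=1$ for $w\ge\pi$.
\end{df}

The window spans $w(\xi)/(2\pi)$ wavelengths of $e^{i\inpro{\xi,x}}$. The function $\kappa$ is nondecreasing. It appears when $e_\pm$ is averaged over the phase of a narrowband signal.

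\begin{lem}
\label{lem:narrow}
For every $\eps>0$ there exist $\rho>0$ and an integer $L\ge1$, depending only on $\eps,W,\Gamma$, with the following property. Let $\xi\in\real^d$, let $a\in L^2(\real^d)$ be complex-valued with $\hat a$ supported in $\{|\zeta|\le\rho\}$, and put
\[ v_l(x):=\sqrt2\,\re\big(e^{2\pi il/L}a(x)e^{i\inpro{\xi,x}}\big),\qquad l=1,\dots,L. \]
Then, for both signs,
\[ \bigg|\Big(\frac1L\sum_{l=1}^Le_\pm(v_l)^2\Big)^{1/2}-\sqrt{1\pm\kappa(w(\xi))}\;\|a\|_2\bigg|\le\eps\|a\|_2. \]
\end{lem}
\begin{proof}
Write $w=w(\xi)$. Let $k_-(\theta)$ and $k_+(\theta)$ be the minimum and the maximum of $2\cos^2$ on $[\theta,\theta+w]$. These functions are $\pi$-periodic and $2$-Lipschitz. For $w\ge\pi$ they equal $0$ and $2$. For $w<\pi$, their means are
\[ \frac2\pi\int_0^{(\pi-w)/2}2\sin^2t\,dt=1-\kappa(w),\qquad\frac{2w}\pi+\frac2\pi\int_0^{(\pi-w)/2}2\cos^2t\,dt=1+\kappa(w). \]

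For $\rho\le1$, Result~\ref{result:PP} applied to the partial derivatives of $a$ gives
\[ \sum_\gamma\max_{x\in\gamma+W}|a(x)-a(\gamma)|^2\le C\|\nabla a\|_2^2\le C\rho^2\|a\|_2^2. \]
Replace $a(x)$ by $a(\gamma)$ in the term belonging to the window $\gamma+W$. By the triangle inequality in $\ell^2$, this changes $(\frac1L\sum_le_\pm(v_l)^2)^{1/2}$ by at most $C'\rho\|a\|_2$.

The map $x\mapsto\inpro{\xi,x}$ sends each window onto an interval of length $w$. So the square of the new quantity is
\[ |\Gamma|\sum_\gamma|a(\gamma)|^2\,\frac1L\sum_{l=1}^Lk_\pm(\theta_\gamma+2\pi l/L) \]
for some real numbers $\theta_\gamma$. The inner average is within $4\pi/L$ of $1\pm\kappa(w)$. For small $\rho$, we have $|\Gamma|\sum_\gamma|a(\gamma)|^2=\|a\|_2^2$. It remains to take $\rho$ small and $L$ large.
\end{proof}

\begin{thm}
\label{thm:cond}
Fix a band $K$, a window $W$ and a lattice $\Gamma$ in $\real^d$.\\
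$(a)$ If $w_K\ge\pi$, every max-pooling layer on $PW_K$ has $A(\Phi)=0$.\\
$(b)$ If $w_K<\pi$, the infimum of the condition numbers of all max-pooling layers on $PW_K$ is
\[ \inf_\Phi\frac{B(\Phi)}{A(\Phi)}=\sqrt{\frac{\pi+w_K+\sin w_K}{\pi-w_K-\sin w_K}}. \]
It is approached by finite filter banks with $\sum_\lam|\hat\psi_\lam|^2=1$ a.e.\ on $K$.
\end{thm}
\begin{proof}
Write $\kappa=\kappa(w_K)$. Let $0<\eps<1$, and take $\rho$ and $L$ from Lemma~\ref{lem:narrow}.

Let $\Phi$ be any layer, and choose $\xi\in K$ with $w(\xi)=w_K$. Then $\xi\ne0$, and we may decrease $\rho$ so that $\rho<|\xi|$. The set $\{\zeta:|\zeta|\le\rho,\ \xi+\zeta\in K\}$ has positive measure. Choose $a$ with $\|a\|_2=1$ and $\hat a$ supported in this set, and let
\[ u_l:=\sqrt2\,\re\big(e^{2\pi il/L}a\,e^{i\inpro{\xi,x}}\big),\qquad l=1,\dots,L. \]
Then $u_l\in PW_K$. The spectra of $ae^{i\inpro{\xi,x}}$ and its conjugate are disjoint, so $\|u_l\|_2=1$. The function $\psi_\lam*u_l$ has the same form as $u_l$, with $a$ replaced by $a_\lam$, where $\hat a_\lam(\zeta):=\hat\psi_\lam(\xi+\zeta)\hat a(\zeta)$. Hence $T:=(\sum_\lam\|\psi_\lam*u_l\|_2^2)^{1/2}=(\sum_\lam\|a_\lam\|_2^2)^{1/2}$ does not depend on $l$. Applying Lemma~\ref{lem:narrow} to each $a_\lam$ and summing the squares over $\lam$, we get
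\begin{equation}
\label{eq:packet}
\min_lE_-(u_l)\le\big(\sqrt{1-\kappa}+\eps\big)T,\qquad\max_lE_+(u_l)\ge\big(\sqrt{1+\kappa}-\eps\big)T.
\end{equation}
By Theorem~\ref{thm:lip}, $(\sqrt{1+\kappa}-\eps)A(\Phi)\le(\sqrt{1-\kappa}+\eps)B(\Phi)$. Since $B(\Phi)<\infty$, letting $\eps\to0$ proves $(a)$ and the lower bound in $(b)$.

Now let $w_K<\pi$ and $\eps<\sqrt{1-\kappa}$. Partition the part of $K$ where the first coordinate is positive into finitely many nonempty measurable sets $K_n$ of diameter at most $\rho$, and choose $\xi_n\in K_n$. Define real filters by
\[ \hat\psi_{n,l}:=L^{-1/2}\big(e^{2\pi il/L}\chi_{K_n}+e^{-2\pi il/L}\chi_{-K_n}\big),\qquad l=1,\dots,L. \]
Then $\sum_{n,l}|\hat\psi_{n,l}|^2=1$ a.e.\ on $K$. For $u\in PW_K$, let $\hat a_n(\zeta):=\sqrt2\,(\chi_{K_n}\hat u)(\xi_n+\zeta)$. We have
\[ \psi_{n,l}*u=L^{-1/2}\sqrt2\,\re\big(e^{2\pi il/L}a_ne^{i\inpro{\xi_n,x}}\big),\qquad\sum_n\|a_n\|_2^2=\|u\|_2^2. \]
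As $\kappa(w(\xi_n))\le\kappa$, Lemma~\ref{lem:narrow} gives
\[ \big(\sqrt{1-\kappa}-\eps\big)\|u\|_2\le E_-(u)\le E_+(u)\le\big(\sqrt{1+\kappa}+\eps\big)\|u\|_2. \]
By \eqref{eq:easy}, this layer has condition number at most $(\sqrt{1+\kappa}+\eps)/(\sqrt{1-\kappa}-\eps)$. Letting $\eps\to0$ completes the proof.
\end{proof}

The answer does not involve $\Gamma$, so more channels can compensate for any stride, while the cost of the window remains. For $K=[-\Omega,\Omega]^d$ and a cubic window of side $h$ with the same axes, we have $w_K=d\,\Omega h$. For the ball of radius $\Omega$, we have $w_K=\Omega\operatorname{diam}W$. At a quarter wavelength, $w_K=\pi/2$, the optimal condition number is about $3.16$. As $w_K\uparrow\pi$, it grows like $\sqrt{12\pi}\,(\pi-w_K)^{-3/2}$.

\subsection{ReLU Networks and Scattering-maxp Network}
\label{section:networks}

The usual block of convolution, ReLU and max-pooling is $f\mapsto\Phi(f)_+$. It has the same threshold, and no later Lipschitz layers can raise it.

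\begin{cor}
If $w_K<\pi$, there is a finite filter bank for which $f\mapsto\Phi(f)_+$ is bi-Lipschitz on $PW_K$. If $w_K\ge\pi$, then for every max-pooling layer $\Phi$ and every Lipschitz map $\Theta$ from $\ell^2$ to a normed space, $\Theta\circ\Phi$ has no positive lower Lipschitz bound on $PW_K$.
\end{cor}
\begin{proof}
The second statement follows from Theorem~\ref{thm:cond}$(a)$. For the first, take a finite bank with $E_-(u)\ge A\|u\|_2$ and $A>0$, as constructed above, and add the negatives of its filters.

Fix an original filter $\psi$ and a window $Q$. Let $F:=\psi*f$, $G:=\psi*g$ and $c:=\min_Q|F-G|$. If $c>0$, we may assume by symmetry that $F\ge G+c$ on $Q$. Put $s:=\min_QG$. Since $t\mapsto(t+c)_+-t_+$ is nondecreasing,
\[ \max_QF_+-\max_QG_+\ge(s+c)_+-s_+,\qquad\max_Q(-G)_+-\max_Q(-F)_+\ge(-s)_+-(-s-c)_+. \]
The right sides add up to $c$, so the squares of the left sides add up to at least $c^2/2$. Summing over filters and windows gives the lower bound $A/\sqrt2$. The upper bound follows from \eqref{eq:easy}.
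\end{proof}

In the scattering-maxp network, the modulus already loses information before the pooling. To isolate the effect of the pooling, we compare its first layer with that of the original scattering network.

\begin{cor}
In the setting of Subsection~\ref{section:maxp}, suppose that the wavelets are real and that $\sum_\lam|\hat\psi_\lam|^2$ is bounded and positive a.e.\ on $K$. Then
\[ \inf\ \frac{\sum_\lam\|\tilde U[\lam]f-\tilde U[\lam]g\|_2^2}{\sum_\lam\|U[\lam]f-U[\lam]g\|_2^2}\ \le\ \frac{1-\kappa(w_K)}{S^d}, \]
where the infimum is over $f,g\in PW_K$ with nonzero denominator. In particular, it is zero if $w_K\ge\pi$.
\end{cor}
\begin{proof}
Discard the filters with $\hat\psi_\lam=0$ a.e.\ on $K$. By \eqref{eq:packet}, there is $u\in PW_K$ with $T^2:=\sum_\lam\|\psi_\lam*u\|_2^2>0$ and $E_-(u)\le(\sqrt{1-\kappa(w_K)}+\eps)T$. Choose finite sets $\Lam_0\subset\Lam$ and $\Gamma_0\subset\Gamma$. Apply Lemma~\ref{lem:switch} to the filters $\pm\psi_\lam$, $\lam\in\Lam_0$, and the windows indexed by $\Gamma_0$. The lemma gives an open set, so we can choose $g$ in it with $\psi_\lam*g\not\equiv0$ for all $\lam\in\Lam_0$. We compare $tg+u$ and $tg$ as $t\to\infty$.

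For $\lam\in\Lam_0$, the analytic function $\psi_\lam*g$ is nonzero a.e. By dominated convergence, the lower limit of the denominator is at least $\sum_{\lam\in\Lam_0}\|\psi_\lam*u\|_2^2$.

For the numerator, apply \eqref{eq:limit} on $(\gamma+W)\times\{\pm1\}$ to the functions $\pm\psi_\lam*g$ and $\pm\psi_\lam*u$. The difference of the two pooled values tends to $\pm(\psi_\lam*u)(x)$, where $x$ maximizes $\psi_\lam*g$ or $-\psi_\lam*g$ on the window. For $(\lam,\gamma)\in\Lam_0\times\Gamma_0$, this is at most $\min_{\gamma+W}|\psi_\lam*u|+\delta$ in absolute value. For all other pairs, the difference is at most $\max_{\gamma+W}|\psi_\lam*u|$ in absolute value, and these bounds are square summable.

Taking $\Lam_0,\Gamma_0$ large and then $\delta$ small, we see that the infimum is at most $S^{-d}E_-(u)^2/T^2$. Finally let $\eps\to0$.
\end{proof}

\section{Conclusions}

For real bandlimited inputs and real filters, we showed that the switches of inequivalent channels can be placed independently. This gave the exact Lipschitz bounds of every continuous max-pooling layer with a convex window, and the optimal condition number over all filter banks. Stable inversion is possible exactly when the window spans less than half a wavelength throughout the band.

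These are worst-case statements. The inputs from Theorem~\ref{thm:env} may have very large norm, and we do not estimate it. We make no claim about injectivity without stability, about the modulus of complex wavelets, or about maxima over finitely many pixels.

\begin{thebibliography}{99}
\small
\bibitem{GIS} S.~Mallat, ``Group invariant scattering,'' \emph{Comm. Pure Appl. Math.}, vol.~65, pp.~1331--1398, 2012.
\bibitem{MT} T.~Wiatowski and H.~B\"olcskei, ``A mathematical theory of deep convolutional neural networks for feature extraction,'' \emph{IEEE Trans. Inform. Theory}, vol.~64, pp.~1845--1866, 2018.
\bibitem{KH} T.~Ki and Y.~Hur, ``Deep scattering network with max-pooling,'' arXiv:2101.02321, 2021.
\bibitem{BSL} J.~Bruna, A.~Szlam, and Y.~LeCun, ``Signal recovery from pooling representations,'' in \emph{Proc. ICML}, 2014, arXiv:1311.4025.
\bibitem{CIMP} J.~Cahill, J.~W.~Iverson, D.~G.~Mixon, and D.~Packer, ``Group-invariant max filtering,'' \emph{Found. Comput. Math.}, vol.~25, 2025.
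\bibitem{KMPV} E.~J.~King, D.~G.~Mixon, M.~Perlmutter, and L.~Ver Hoef, ``Transversal pooling neural networks,'' arXiv:2609.36237, 2026.
\bibitem{LPPA} H.~Leterme, K.~Polisano, V.~Perrier, and K.~Alahari, ``On the shift invariance of max pooling feature maps in convolutional neural networks,'' arXiv:2209.11740, 2022.
\bibitem{XXX} Y.~Xia, Z.~Xu, and Z.~Xu, ``Stability in phase retrieval: characterizing condition numbers and the optimal vector set,'' arXiv preprint, 2024.
\bibitem{CCD} J.~Cahill, P.~G.~Casazza, and I.~Daubechies, ``Phase retrieval in infinite-dimensional Hilbert spaces,'' \emph{Trans. Amer. Math. Soc. Ser. B}, vol.~3, pp.~63--76, 2016.
\bibitem{OU} A.~Olevskii and A.~Ulanovskii, ``On Beurling's sampling theorem in $\real^n$,'' arXiv:1106.0576, 2011.
\bibitem{PP} M.~Plancherel and G.~P\'olya, ``Fonctions enti\`eres et int\'egrales de Fourier multiples (seconde partie),'' \emph{Comment. Math. Helv.}, vol.~10, pp.~110--163, 1937.
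\bibitem{Berry} M.~V.~Berry, ``Faster than Fourier,'' in \emph{Quantum Coherence and Reality}, World Scientific, 1994, pp.~55--65.
\bibitem{Schwartz} L.~Schwartz, ``Th\'eorie g\'en\'erale des fonctions moyenne-p\'eriodiques,'' \emph{Ann. of Math.}, vol.~48, pp.~857--929, 1947.
\bibitem{Papoulis} A.~Papoulis, ``Generalized sampling expansion,'' \emph{IEEE Trans. Circuits Syst.}, vol.~24, pp.~652--654, 1977.
\end{thebibliography}

\end{document}
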